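# Characterizing when refitting on selected variables gives valid inference for hazard ratios

Claude

*Autonomous unpublished manuscript*

**Summary.** A simple way to adjust a Cox analysis for many covariates is to run separate Lasso regressions for survival, censoring and exposure, and to refit on every covariate that any of them selects. Van Lancker, Dukes and Vansteelandt recommended this "poor man's approach" on the strength of simulations, but left its validity open. We settle the question under ultra-sparsity, for well-conditioned sub-Gaussian covariates. If each covariate has a linear regression on every set of other covariates, the approach is uniformly valid and efficient. For every other covariate distribution its worst-case Type I error tends to one, even in randomized trials. The positive result extends to a wide class of regression models: when selection uses a vanishing fraction of the sample, the remaining data are indistinguishable from a sample from a correctly specified small model. Finally, we remove the linearity condition. Fine stratification on the three estimated scores makes the study indistinguishable from a stratified randomized trial with independent censoring, so that an ordinary stratified Cox analysis is valid.

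## 1. Introduction

Baseline covariates enter a Cox analysis to remove confounding and to make censoring non-informative. When they are chosen from the data, some covariates with a modest effect on survival are left out, and the usual test for the exposure may lose its level. The established remedies correct the score or the estimator by means of an estimated inverse information matrix (Fang et al., 2017; Yu et al., 2021; Fan et al., 2026). Such corrections must be derived anew for each model and estimand.

Van Lancker, Dukes and Vansteelandt (2021), henceforth VDV, proposed an alternative that needs no derivation. Their poor man's approach has four steps:

1. Run a Cox Lasso for survival on the exposure and the covariates.
2. Do the same for censoring.
3. Run a linear or logistic Lasso for the exposure on the covariates.
4. Fit an unpenalized Cox model on the exposure and all covariates selected in Steps 1–3, and report its usual output.

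VDV proved validity for a different procedure, triple selection, in which Step 3 is a regression of Schoenfeld residuals. For the poor man's approach they gave only a heuristic argument. It nevertheless controlled the Type I error best in their simulations, and they suggested that the recipe could also serve in problems where debiasing is hard. To our knowledge, neither its validity nor its scope has been determined.

In this article we obtain three results. Call a covariate distribution *linear* if the conditional mean of each covariate, given any set of the others, is linear.

- The poor man's approach is uniformly valid if and only if the covariate distribution is linear. Otherwise its worst-case Type I error tends to one. The covariates simulated by VDV are Gaussian and hence linear, but covariate sets containing squares or interactions typically are not.
- For linear distributions, the recipe works in any smooth model that depends on the covariates through finitely many linear predictors. Given a small separate sample for selection, any analysis that is valid in the small model remains valid after selection.
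- Without linearity, validity is restored by replacing Step 4 with a Cox analysis stratified on the three fitted linear predictors. No debiasing and no sparsity of the inverse information are needed.

The union of selected sets originates in the double selection method of Belloni et al. (2014). Its extension to generalized linear models (Belloni et al., 2016) uses a specially weighted selection step, as does triple selection. Linear conditional means are familiar from regression under misspecification (Li and Duan, 1989; Leeb and Steinberger, 2023; Shah and Bühlmann, 2023). Our second result builds on the observation of Cox (1983) that heterogeneity with variance of order $n^{-1/2}$ is barely detectable. Kim et al. (2022) used a related total variation argument for binned tests of conditional independence.

Adjustment for several scores appears in Zeng (2004), Leacy and Stuart (2014) and Antonelli et al. (2018). The last of these treats high-dimensional confounding, and obtains a convergence rate but no limit distribution.

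We treat the conditional hazard ratio as a model parameter; see Hernán (2010) on its causal interpretation. Section 2 introduces the setting and explains where bias arises. Section 3 states the results and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Motivation

Let $T$ and $C$ be the survival and censoring times, $\tau<\infty$ the end of study, $A$ the exposure and $L\in\mathbb R^p$ the covariates. Put $X=(A,L')'$, with coordinates numbered $0,\dots,p$. We observe $n$ independent copies of $X$ and
$$U=\min(T,C,\tau),\qquad \Delta=I\{T\le \min(C,\tau)\},\qquad \Delta^C=I\{C<\min(T,\tau)\}.$$
Let $R(t)=I(U\ge t)$ and $N(t)=\Delta I(U\le t)$, and write $\mathbb E_n$ for the sample average.

We assume that $T$ and $C$ are independent given $X$, and that the three working models are correct:
$$\lambda(t\mid X)=\lambda_0(t)e^{\alpha A+\beta'L},\quad \lambda^C(t\mid X)=\lambda_0^C(t)e^{\eta_1A+\eta_2'L},\quad E(A\mid L)=\dot b(\delta_0+\delta'L).\tag{1}$$
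Either $A$ is binary and $b(z)=\log(1+e^z)$, or $A$ is conditionally normal with unit variance and $b(z)=z^2/2$. Write $\theta=(\alpha,\beta')'$ and $\eta=(\eta_1,\eta_2')'$, and let $\Lambda_0,\Lambda_0^C$ be the cumulative baseline hazards.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random vector, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Everything may depend on $n$, except the constant $\kappa$ below.

**Assumption 1.** $E(L)=0$, and for all $u$, $\operatorname{Var}(u'L)\ge\|u\|^2/\kappa$ and $\|u'L\|_{\psi_2}\le\kappa\|u\|$.

**Assumption 2.** Each of $|\alpha|,|\eta_1|,|\delta_0|,\|\beta\|,\|\eta_2\|,\|\delta\|$ is at most $\kappa$, and $\Lambda_0(\tau),\Lambda_0^C(\tau)\in[1/\kappa,\kappa]$. Each of $\beta,\eta_2,\delta$ has at most $s$ non-zero entries, where $s\ge1$.

**Assumption 3 (ultra-sparsity).** $s\ell_n=o(\sqrt n)$, where $\ell_n=\log(p\vee n)$.

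Each Lasso minimizes the negative log (partial) likelihood, divided by $n$, plus $\lambda_n$ times the $\ell_1$ norm of all coefficients. We take $\lambda_n=a(\ell_n/n)^{1/2}$ for a fixed $a\ge a_0(\kappa)$, with $a_0$ given by Lemma 3. Put $r_n=(s\ell_n/n)^{1/2}$. Throughout, $c$ and $K$ denote positive constants that depend only on $\kappa$.

The Cox information matrix is
$$H=E\big[\Delta\{X-\bar x(U)\}^{\otimes2}\big],\qquad \bar x(t)=\frac{E\{XR(t)e^{\theta'X}\}}{E\{R(t)e^{\theta'X}\}}=E(X\mid U=t,\Delta=1).$$
For a set $B$ of covariates, let $B^+=B\cup\{0\}$, and let the subscript $-B$ refer to the covariates outside $B$. Define $v^B=(H_{B^+B^+})^{-1}e_0$, padded with zeros, where $e_j$ is the $j$th unit vector. To first order, refitting on $B$ estimates $\alpha$ with bias
$$\sum_{j\notin B}(Hv^B)_j\,\beta_j.\tag{2}$$

The Lasso can miss coefficients of order $\lambda_n\gg n^{-1/2}$, so the multipliers in (2) must be small. The multiplier $(Hv^B)_j$ is proportional to the partial covariance of $A$ and $L_j$ among subjects who fail, after linear adjustment for $L_B$.

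Suppose that $B$ contains every covariate that appears in (1). Then $A$ and $L_j$ are independent given $L_B$ in each risk set. Conditional independence implies zero partial covariance when one of the two variables has a linear regression on $L_B$, but not in general. In the linear setting of Belloni et al. (2014), the exposure plays this role. In a risk set it usually cannot. For binary $A$,
$$\operatorname{logit}P(A=1\mid L,U=t,\Delta=1)=\delta_0+\delta'L+\alpha-\Lambda_0(t)(e^\alpha-1)e^{\beta'L}-\Lambda_0^C(t)(e^{\eta_1}-1)e^{\eta_2'L},$$
which is nonlinear even in a randomized trial under the null. The burden thus falls on the covariates.

## 3. Results for Variable Selection

### 3.1 Poor Man's Approach

Let $\Pi_B$ denote the $L^2$ projection on the linear span of $L_B$. We measure the nonlinearity of the covariate distribution by
$$\nu=\sup_B\ \sup_{\|u\|=1}\big\|E(u'L\mid L_B)-\Pi_B(u'L)\big\|_2,$$
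so that the distribution is linear when $\nu=0$. The size of the omitted coefficients is measured by
$$\omega(B)=\|\beta_{-B}\|+\|\eta_{2,-B}\|+\|\delta_{-B}\|.$$
Let $\hat\alpha_{PM}$ be the estimator from Step 4, with all four steps run on the same data.

**Theorem 1 (Validity and efficiency).** *Along any sequence of laws satisfying Assumptions 1–3 and $\nu^2s\ell_n\to0$,*
$$\Sigma_n^{-1}\sqrt n(\hat\alpha_{PM}-\alpha)\xrightarrow{d}N(0,1),\qquad \Sigma_n^2=(H^{-1})_{00}.$$
*This remains true when $\Sigma_n/\sqrt n$ is replaced by the robust (Lin and Wei, 1989) or the model-based standard error of the refitted model. It also remains true for any other selection rule for which, for some constant $K'$ and with probability tending to one,*
$$|B|\le K's\qquad\text{and}\qquad\omega(B)\le K'r_n.\tag{3}$$

The quantity $\Sigma_n^{-2}$ is the efficient information for $\alpha$ in the Cox model with all $p$ covariates. No lower bound on the non-zero coefficients is assumed.

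For the converse, fix a finite or infinite sequence of covariates $L_1,L_2,\dots$ whose initial segments satisfy Assumption 1. The analysis at sample size $n$ uses the first $p=p_n$ of them, where every covariate is eventually included and $\log p=o(\sqrt n)$. The sequence is linear if $E(L_j\mid L_B)$ is linear in $L_B$ for every $j$ and every finite $B$.

**Theorem 2 (Failure for every nonlinear distribution).** *Suppose that the sequence is not linear. There exist $\kappa_0$ and $s_0$ such that, for every $a\ge a_0(\kappa_0)$, some sequence of laws has the following properties.*

*(a) Assumption 2 holds with $\kappa=\kappa_0$ and $s=s_0$, the baseline hazards are constant, $A$ is independent of $L$, and $\alpha=0$.*

*(b) The Wald statistic of the poor man's approach, with either standard error, diverges in probability.*

Combining the two theorems gives our main result.

**Corollary 1 (Dichotomy).** *Fix the covariate sequence and a sufficiently large $\kappa$, and let $s\to\infty$ subject to Assumption 3. Let $\mathcal P_n^0$ be the set of laws that satisfy Assumption 2 with $\alpha=0$. At any nominal level $q\in(0,1)$,*
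$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P_n^0}P(\text{the poor man's test rejects})=\begin{cases}q&\text{if the covariate sequence is linear,}\\ 1&\text{otherwise.}\end{cases}$$

**Remark 1 (Which distributions are linear).** Linear examples include Gaussian and other elliptical vectors, independent covariates, the dummy variables of a factor, and independent blocks of these types. Linearity fails as soon as the covariates include any of the following:

- a variable taking at least three values, together with its square;
- two binary variables taking all four combinations of values, together with their product;
- a binary variable that is correlated with an unbounded one.

In the breast cancer data analysed by VDV, linearity would require the probability of being post-menopausal to be an affine function of age.

**Remark 2 (Link to triple selection).** The vector $H^{-1}e_0$ is proportional to $(1,-\gamma')'$, where $\gamma$ is the coefficient in the Schoenfeld residual regression of VDV. Lemma 6 implies that $\|\gamma_{-B}\|\le K\{\nu+\omega(B)\}$ for every $B$. For linear distributions, the sparsity of $\gamma$ therefore follows from that of the three models. This makes precise the suggestion of VDV that the poor man's approach is an under-smoothed triple selection.

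**Remark 3 (Other selection methods).** The failure is not specific to the Lasso. Appendix A.5 shows that it also occurs for every rule that consistently recovers the union of the three supports at fixed parameter values.

### 3.2 Other Models and Estimands

Let $Y$ now denote a subject's entire record apart from $L$. Suppose that, given $L$, it has density $f_Z$ with respect to a measure $\mu$, where $Z=Z(L)\in\mathbb R^d$ and $d$ is fixed. All other parameters, such as treatment effects and baseline hazards, are absorbed in $f$ and $\mu$.

Call the model *regular* if $f_z$ is positive and twice continuously differentiable in $z$, with
$$\sup_z\int\big(\|\nabla\log f_z\|^4+\|\nabla^2\log f_z\|^2\big)f_z\,d\mu\le\kappa.\tag{4}$$
Model (1) is regular with $Z=(\beta'L,\eta_2'L,\delta'L)'$. So is any fixed chain of logistic, normal linear and Cox regressions in which each linear predictor is a function of the subject's past plus one coordinate of $Z$; see Appendix A.6. This covers competing risks, mediators, and repeated treatments with low-dimensional time-varying confounders.

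**Theorem 3 (Reduction to a correctly specified model).** *Consider a regular model with $E\|Z\|<\infty$. Let $G$ be any function of $L$, and let $\tilde Z$ be any function of $G$ with values in $\mathbb R^d$. Let $P_G$ be the law of $(Y,G)$. Let $Q$ be the law under which $G$ has the same distribution and $Y$ has conditional density $f_{\tilde Z}$. The total variation distance between samples of size $n$ satisfies*
$$d_{TV}(P_G^n,Q^n)\le K\sqrt n\,\big\{\|Z-E(Z\mid G)\|_4^2+\|E(Z\mid G)-\tilde Z\|_2\big\}.$$

The first term is squared: the part of $Z$ that $G$ cannot predict acts as a small frailty, which has only a second-order effect.

**Corollary 2 (Any analysis after selection).** *Let $Z=\Theta'L$, where $L$ satisfies Assumption 1. Let $B$ be selected on an independent sample, and let $\rho$ be the Frobenius norm of the omitted rows $\Theta_{-B}$. Conditionally on $B$, the $n$ observations of $(Y,L_B)$ are within total variation distance*
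$$K\sqrt n(\rho^2+\nu\rho)$$
*of a sample from the same model with covariates $L_B$ only. That model has linear predictors $\Pi_BZ$, and all its other parameters are unchanged. Moreover, if $\phi$ has first and second derivatives bounded by $\kappa$, then*
$$|E\phi(Z)-E\phi(\Pi_BZ)|\le K(\rho^2+\nu\rho).$$

Suppose that $\nu=0$ and $\rho=o_P(n^{-1/4})$. Then any test or confidence interval for the unchanged parameters keeps the asymptotic error rate that it has in the correctly specified model with $|B|$ covariates.

The second bound extends this to root-$n$ inference on standardized survival probabilities and g-formula risks, which have the form $E\phi(Z)$. Van Lancker et al. (2020) noted that standardization after double selection lacked a rigorous justification.

The split costs nothing asymptotically. In model (1), Lemma 4 shows that Lasso fits on $n_1\le n$ subjects have error $o_P(n^{-1/4})$ whenever $n_1\gg s\ell_n\sqrt n$. Under Assumption 3 this permits $n_1=o(n)$.

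### 3.3 Triple Stratification

The second term in Theorem 3 vanishes when the analysis has a free parameter for each value of $G$. This suggests the following procedure for a binary exposure.

1. On a separate sample, estimate the survival, censoring and exposure scores, for example by $\hat Z=(\hat\beta'L,\hat\eta_2'L,\hat\delta'L)'$ from the three Lassos.
2. Divide $\mathbb R^3$ into cubes of side $\sigma_n$. Assign each of the $n$ remaining subjects to the cube $G$ that contains its $\hat Z$.
3. Fit a Cox model stratified by $G$, with $A$ as the only regressor, to obtain $\hat\alpha_S$.

**Theorem 4 (Validity without linearity).** *Let $A$ be binary. Let (1) hold with $(\beta'L,\eta_2'L,\delta'L)'$ replaced by any function $Z$ of $L$ with $E\|Z\|^2\le\kappa$, and with the scalar parameters and baseline hazards as in Assumption 2. Suppose that*
$$\|\hat Z-Z\|_4=o_P(n^{-1/4}),\qquad n\sigma_n^3\to\infty,\qquad n\sigma_n^4\to0,$$
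*where the norm is taken over a new subject. Along any such sequence of laws, the following hold.*

*(a) Conditionally on $\hat Z(\cdot)$, the $n$ observations of $(A,U,\Delta,\Delta^C,G)$ are within total variation distance $o_P(1)$ of a stratified randomized trial. In each stratum of that trial, treatment is assigned by independent coin flips, censoring is independent of survival within arms, and the hazard ratio is $e^\alpha$.*

*(b) With $I_n=E\{\Delta\operatorname{Var}(A\mid L,U,\Delta)\}$, we have $I_n\ge c$ and*
$$(nI_n)^{1/2}(\hat\alpha_S-\alpha)\xrightarrow{d}N(0,1).$$
*The usual standard error is consistent, and the stratified log-rank test has its nominal asymptotic level.*

In particular, the conclusions hold for Lasso scores under Assumptions 1–3 alone.

The quantity $I_n$ is the information bound for $\alpha$ in the model $\lambda(t\mid X)=e^{\alpha A}\lambda(t\mid L)$ (Sasieni, 1992). It is the minimum of $E[\Delta\{A-g(U,L)\}^2]$ over all $g$, whereas $\Sigma_n^{-2}$ is the minimum over functions $g(U)+\gamma'L$. Stratification thus loses efficiency only to the extent that the exposure mean among failures departs from this additive form.

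**Remark 4 (Why three scores).** With $d$ scores, the argument needs $n^{-1/d}\ll\sigma_n\ll n^{-1/4}$. This window is non-empty exactly when $d\le3$. The censoring score is therefore the last one that this argument can accommodate.

## 4. Discussion

The validity of the poor man's approach is decided by the covariate distribution, and simulations with Gaussian covariates cannot reveal the failure described here. When linearity is plausible, the approach extends well beyond the Cox model. When it is not, an orthogonal score or stratification should be used instead.

Our results have limits. They assume that all three models are correct and that the penalty is deterministic rather than cross-validated. Corollary 2 and Theorem 4 use a separate selection sample, and high-dimensional time-varying covariates are not covered.

We have also not studied finite-sample performance. The bias constructed in Theorem 2 is of order $\ell_n^{1/2}$ standard errors, and so grows slowly. The strata in Theorem 4 grow slowly too, so the information $I_n$ may be approached only in large samples.

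## Appendix: Proofs

A vector is *sparse* if it has $O(s)$ non-zero entries, and *local* if it is sparse with norm $O(r_n)$. Statements about such vectors are uniform, for any fixed choice of the implied constants. We write "w.h.p." for "with probability tending to one", $|\cdot|_\infty$ for the largest absolute entry, and $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

Let $dM=dN-Re^{\theta'X}d\Lambda_0$ and $V(t)=\operatorname{Cov}(X\mid U=t,\Delta=1)$. Let $H^C$ be the analogue of $H$ for censoring, and $H^A=E\{\ddot b(\delta_0+\delta'L)(1,L')'(1,L')\}$. By symmetry, Lemmas 1–4 apply to censoring as they do to survival.

### A.1 Population bounds

**Lemma 1.** *Under Assumptions 1 and 2, even without sparsity:*

*(a) $\|u'X\|_{\psi_2}\le K\|u\|$, $E\{R(\tau)e^{\theta'X}\}\ge c$, and $\|\bar x(t)\|+\|V(t)\|\le K$.*

*(b) The eigenvalues of $H$, $H^C$ and $H^A$ lie in $[c,K]$.*

*(c) For fixed baseline hazards and a fixed law of $L$, the matrices $H$ and $H^C$ are $K$-Lipschitz in the regression coefficients.*

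*Proof.* Sub-Gaussianity is immediate, so $e^{\theta'X}$ has bounded moments of every order. We have $\operatorname{Var}(u'X)\ge u_0^2E\operatorname{Var}(A\mid L)\ge cu_0^2$. The standard deviation of $u'X$ is also at least $c\|(u_1,\dots,u_p)\|-K|u_0|$. Hence $\operatorname{Var}(u'X)\ge c\|u\|^2$.

It follows that every affine function $\xi$ of $X$ satisfies $E\xi^4\le K(E\xi^2)^2$. For any random $w\ge0$, the Cauchy–Schwarz inequality then gives
$$E(w\xi^2)\ge\epsilon\,E\xi^2\,\{1-KP(w<\epsilon)^{1/2}\}.$$
Take $w=e^{\theta'X}P\{R(\tau)=1\mid X\}$. This is bounded below when $\theta'X$ and $\eta'X$ are bounded, so $P(w<\epsilon)\to0$ uniformly as $\epsilon\to0$. Thus $Ew\ge c$ and
$$u'Hu=\int_0^\tau E\big[R(t)e^{\theta'X}\{u'X-u'\bar x(t)\}^2\big]d\Lambda_0(t)\ge c\|u\|^2.$$
For $H^A$ take $w=\ddot b$. The upper bounds follow from the Cauchy–Schwarz inequality.

For (c), the full-likelihood score for $\theta$ is $X\{\Delta-\Lambda_0(U)e^{\theta'X}\}$. Its variance in a unit direction $u$ is $E\{\Delta(u'X)^2\}\le K$. The other scores obey the same bound, so the law of one observation is $K$-Lipschitz in $d_H$.

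Now $u'Hu=\min_gE[\Delta\{u'X-g(U)\}^2]$, and the minimizer $u'\bar x$ is bounded by $K$. To compare two laws $P$ and $Q$, apply
$$|E_P\varphi-E_Q\varphi|\le d_H(P,Q)(2E_P\varphi^2+2E_Q\varphi^2)^{1/2}$$
to $\varphi=\Delta\{u'X-g(U)\}^2$, using the minimizer under each law in turn. ∎

### A.2 Empirical bounds

**Lemma 2.** *Let $\tilde X=(1,X')'$ and $1\le k=O(s)$. Let $W\ge0$ be a non-random function of one observation, with $EW^{10}\le K$. Then w.h.p., for all $t\le\tau$ and all unit vectors $u,w$ with at most $k$ non-zero entries,*
$$\big|(\mathbb E_n-E)\{WR(t)(u'\tilde X)(w'\tilde X)\}\big|\le K(k\ell_n/n)^{1/2}.$$

*Proof.* By polarization we may take $u=w$, after doubling $k$. Replace $W$ by $WI(W\le n^{1/8})$. This changes the sample with probability at most $Kn^{-1/4}$, and changes the expectation by at most $Kn^{-1/2}$.

For $m\ge2$, the $m$th moment of the truncated summand is at most
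$$n^{(m-2)/8}(EW^4)^{1/2}\{E(u'\tilde X)^{4m}\}^{1/2}\le m!\,K^mn^{(m-2)/8}.$$
For fixed $t$ and $u$, Bernstein's inequality therefore bounds the deviation by $K\{(x/n)^{1/2}+n^{1/8}x/n\}$, with probability at least $1-2e^{-x}$. Take $x=Kk\ell_n$. The first term dominates by Assumption 3.

Apply a union bound over a $1/4$-net of each sparse unit sphere, and over a grid $0=t_0<\dots<t_J=\tau$ with $J\le n$ and $P(t_{j-1}\le U<t_j)\le1/n$. The summand is monotone in $t$, and its mean changes by at most $Kn^{-1/2}$ between grid points. This extends the bound to all $t$. The usual net argument for quadratic forms extends it to all $u$. ∎

Let $F$ be the negative log partial likelihood divided by $n$, and put $\psi_v=\int_0^\tau v'\{X-\bar x(t)\}dM(t)$.

**Lemma 3.** *Under Assumptions 1–3:*

*(a) There is a non-decreasing $a_0(\kappa)$ such that $|\nabla F(\theta)|_\infty\le\lambda_n/2$ w.h.p. whenever $a\ge a_0(\kappa)$.*

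*(b) Uniformly over local $h$ and sparse unit $u,w$, we have $\max_i|h'X_i|=o_P(1)$ and $u'\{\nabla^2F(\theta+h)-H\}w=o_P(1)$.*

*(c) If $v$ is non-random and sparse with $\|v\|\le K$, then uniformly over local $h$,*
$$v'\nabla F(\theta+h)=-\mathbb E_n\psi_v+v'Hh+o_P(n^{-1/2}).$$

*Parts (a) and (b) also hold for the exposure loss, with $H^A$ in place of $H$.*

*Proof.* Let $S^{(0)}(t)=\mathbb E_n\{R(t)e^{\theta'X}\}$, and let $\bar X_n$ and $V_n$ be the sample versions of $\bar x$ and $V$. By Lemmas 1 and 2, the following hold w.h.p. for all $t$:

- $S^{(0)}\ge c$;
- $|\bar X_n-\bar x|_\infty\le K(\ell_n/n)^{1/2}$;
- $u'(\bar X_n-\bar x)$ and $u'(V_n-V)w$ are $O(r_n)$ for sparse unit $u,w$.

For (a), write
$$-\nabla F(\theta)=\mathbb E_n[\Delta\{X-\bar x(U)\}]+\mathbb E_n[\Delta\{\bar x(U)-\bar X_n(U)\}].$$
The first term averages centred sub-Gaussian vectors. Both terms therefore have all entries bounded by $K(\ell_n/n)^{1/2}$ w.h.p.

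For (b), note that $\nabla^2F(\theta)=\mathbb E_n\{\Delta V_n(U)\}$ and $H=E\{\Delta V(U)\}$. Since $V$ is bounded, Hoeffding's inequality and a net give
$$u'\{\nabla^2F(\theta)-H\}w=O_P(r_n)\tag{5}$$
uniformly. Also $\max_i|X_i|_\infty=O_P(\ell_n^{1/2})$, so
$$\epsilon_h:=\max_i|h'X_i|=O_P(s\ell_n/\sqrt n)=o_P(1).$$
Moving from $\theta$ to $\theta+h$ multiplies each normalized risk-set weight by a factor between $e^{-2\epsilon_h}$ and $e^{2\epsilon_h}$. It does the same to each risk-set variance, as in Huang et al. (2013). This proves (b).

For (c), we have
$$-v'\nabla F(\theta)-\mathbb E_n\psi_v=\int_0^\tau v'(\bar x-\bar X_n)\,d\mathbb E_nM.$$
This martingale has predictable variation $O_P(r_n^2/n)$, so it is $o_P(n^{-1/2})$ by Lenglart's inequality.

Next, for $x\in[0,1]$, let $E_t$ denote averaging over the risk set at time $t$ with weights proportional to $e^{(\theta+xh)'X}$. The second derivative of $x\mapsto v'\nabla F(\theta+xh)$ is $n^{-1}$ times a sum, over event times, of mixed third central moments. Each is at most
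$$2E_t\{|v'X|(h'X)^2\}+6E_t|v'X|\,E_t(h'X)^2$$
in absolute value. W.h.p., $E_t\xi\le K\mathbb E_n(e^{\theta'X}\xi)$ for all $\xi\ge0$. Lemma 2 with $W=e^{\theta'X}(1+|v'X|)$ therefore bounds the display by $K\|h\|^2$. Taylor's theorem, (5) and $r_n^2=o(n^{-1/2})$ give (c).

For the exposure loss, the gradient averages centred sub-exponential variables, which gives (a). Part (b) follows from Lemma 2 with $W=\ddot b$, together with $\ddot b(z+x)\le e^{|x|}\ddot b(z)$. ∎

### A.3 The Lasso and the refit

The next lemma adapts the sparse eigenvalue arguments of Zhang and Huang (2008) and Belloni and Chernozhukov (2013).

**Lemma 4.** *W.h.p., each of the three Lasso problems has a unique solution, and its error is local. Consequently the union of the selected sets satisfies (3).*

*Proof.* We use the notation of the survival model. Let $S_\theta$ be the support of $\theta$, and put $s_1=s+1$. By Lemmas 1 and 3, w.h.p. the Hessian at local points has sparse eigenvalues in an interval $[c_1,c_2]$ that depends only on $\kappa$. Set
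$$m=\lceil36(c_2/c_1)^2s_1\rceil,\qquad k=s_1+m+1.$$

Take $J\supseteq S_\theta$ with $|J|\le k$. For local $h$ supported on $J$, the penalized loss at $\theta+h$ exceeds its value at $\theta$ by at least
$$\tfrac12c_1\|h\|^2-\tfrac32\lambda_n\sqrt{s_1}\|h\|.$$
By convexity, the Lasso restricted to $J$ has a unique solution $\theta^J$, and $\|\theta^J-\theta\|\le3\lambda_n\sqrt{s_1}/c_1$.

On any $k$ coordinates, $\nabla F(\theta^J)-\nabla F(\theta)$ then has norm at most $3c_2\lambda_n\sqrt{s_1}/c_1$. Since $|\nabla F(\theta)|_\infty\le\lambda_n/2$, at most $m$ coordinates satisfy $|\nabla_jF(\theta^J)|\ge\lambda_n$. By the optimality conditions, these include the support of $\theta^J$.

Choose $J$ to minimize the restricted optimum. If $|\nabla_jF(\theta^J)|>\lambda_n$ for some $j$, then $S_\theta\cup\operatorname{supp}(\theta^J)\cup\{j\}$ has size at most $k$ and gives a smaller optimum. This is impossible, so $\theta^J$ solves the unrestricted problem.

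Between any two solutions, the convex function $F$ is affine, and so its gradient is the same at both. All solutions are thus supported on one set of at most $m$ coordinates. Uniqueness follows from uniqueness in the restricted problems. ∎

**Lemma 5.** *Let the random set $B$ satisfy (3), and let $\hat\theta$ be the refit on $B^+$. Let $v$ be non-random and sparse with $\|v\|\le K$. Then w.h.p. $\hat\theta$ exists and $\hat\theta-\theta$ is local. Moreover,*
$$v'H(\hat\theta-\theta)=\mathbb E_n\psi_v+O_P(r_n\|v_{-B}\|)+o_P(n^{-1/2}).\tag{6}$$
*If also $\|v_{-B}\|+\|(Hv-e_0)_{B^+}\|=o_P(1)$, then $n$ times either variance estimate for $\hat\alpha$ equals $v'Hv+o_P(1)$.*

*Proof.* Setting $\beta_{-B}$ to zero is a local change of $\theta$. At the resulting point, the gradient on $B^+$ has norm $O(r_n)$ by Lemma 3(a,b). Local strong convexity gives the first claim.

The gradient $\nabla F(\hat\theta)$ vanishes on $B^+$, and has norm $O(r_n)$ on the support of $v$. Hence $v'\nabla F(\hat\theta)=O_P(r_n\|v_{-B}\|)$, and Lemma 3(c) gives (6).

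Let $\hat v=\{\nabla^2F(\hat\theta)_{B^+B^+}\}^{-1}e_0$. Under the extra condition, Lemma 3(b) gives $\|\hat v-v\|=o_P(1)$. The model-based estimate is therefore $\hat v'\nabla^2F(\hat\theta)\hat v=v'Hv+o_P(1)$.

The robust estimate is $\mathbb E_n\hat\psi^2$, where
$$\hat\psi=\int_0^\tau\{\hat v'X-\hat g(t)\}\{dN(t)-R(t)e^{\hat\theta'X}d\hat\Lambda(t)\}.$$
Here $\hat g$ is the risk-set mean of $\hat v'X$ at $\hat\theta$, and $\hat\Lambda$ is the Breslow estimator. Put $g=v'\bar x$. The bounds in the proof of Lemma 3 give $\sup_t|\hat g-g|=o_P(1)$ and, uniformly in $t$,
$$d\hat\Lambda=\{1+o_P(1)\}\big(d\Lambda_0+d\mathbb E_nM/S^{(0)}\big).$$
By Lenglart's inequality, $\sup_t|\int_0^t\varphi\,d(\hat\Lambda-\Lambda_0)|=o_P(1)$ for $\varphi=1$ and $\varphi=g$. Thus, uniformly over subjects,
$$|\hat\psi-\psi_v|\le K(1+e^{\theta'X})\big\{|(\hat v-v)'X|+o_P(1)(1+|v'X|)\big\}.$$
Lemma 2 with $W=(1+e^{\theta'X})^2$ gives $\mathbb E_n(\hat\psi-\psi_v)^2=o_P(1)$. Finally, $\psi_v$ has mean zero, variance $v'Hv$ and a bounded fourth moment, so $\mathbb E_n\psi_v^2=v'Hv+o_P(1)$. ∎

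### A.4 Proof of Theorem 1

**Lemma 6.** *For every $B$, $\|Hv^B-e_0\|\le K\{\nu+\omega(B)\}$. The same bound therefore holds for $\|v^B-H^{-1}e_0\|$.*

*Proof.* Suppose first that $\omega(B)=0$, and put $\xi=\Delta\{X-\bar x(U)\}'v^B$. Then $E\xi^2\le K$, and $E\{\xi g(U)\}=0$ for bounded $g$. Hence $Hv^B=E(X\xi)$. In particular, $E(A\xi)=1$ and $E(L_B\xi)=0$.

The variable $\xi$ is a function of $(A,U,\Delta,L_B)$. Since all three models involve only $L_B$, the triple $(A,U,\Delta)$ is independent of $L$ given $L_B$. For unit $u$, it follows that
$$E(\xi\,u'L)=E\{\xi\,E(u'L\mid L_B)\}=E\big[\xi\{E(u'L\mid L_B)-\Pi_B(u'L)\}\big]\le K\nu.$$

In general, set the coefficients outside $B$ to zero in all three models. By Lemma 1(b,c), this changes $H$, $v^B$ and $Hv^B$ by at most $K\omega(B)$. ∎

To prove the theorem, note that (3) holds by Lemma 4. Let $S$ be the union of the three true supports, and take $v=v^S$. This vector is non-random and sparse. By Lemma 6,
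$$\|Hv-e_0\|\le K\nu,\qquad \|v_{-B}\|\le\|v^S-v^B\|=O_P(\nu+r_n),\qquad v'Hv=\Sigma_n^2+O(\nu).$$
The left side of (6) thus equals $\hat\alpha_{PM}-\alpha+O_P(\nu r_n)$. Both $\nu r_n$ and $r_n^2$ are $o(n^{-1/2})$, so
$$\hat\alpha_{PM}-\alpha=\mathbb E_n\psi_v+o_P(n^{-1/2}).$$
Lyapunov's central limit theorem and the last part of Lemma 5 complete the proof. ∎

### A.5 Proof of Theorem 2

Rescale time so that $\tau=1$. Choose a finite $B$ and $j\notin B$ such that $D=L_j-\Pi_BL_j$ has $E(D\mid L_B)\ne0$ with positive probability.

*Step 1: a non-zero multiplier.* The function $\zeta\mapsto E(De^{\zeta'L_B})$ is analytic. By uniqueness of Laplace transforms it is not identically zero. Its zero set therefore has measure zero, and it is non-zero at some $\zeta$ in the unit ball with no zero entries.

Define $P^\circ$ by $\theta=0$, $\delta_0=0$, $\delta=0$, $\lambda_0\equiv1$ and censoring hazard $x\,e^{A+\zeta'L_B}$, for a small constant $x>0$. Let $\eta^\circ$ be its censoring coefficient, which has support $B^+$.

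Put $w_t=\exp(-xt\,e^{A+\zeta'L_B})$. The information under $P^\circ$ has entries $H^\circ_{kl}=\langle X_k,X_l\rangle$, where
$$\langle\xi_1,\xi_2\rangle=\int_0^1e^{-t}\Big\{E(w_t\xi_1\xi_2)-\frac{E(w_t\xi_1)E(w_t\xi_2)}{Ew_t}\Big\}dt.$$
At $x=0$ this is a positive multiple of the covariance, under which $A$, $L_B$ and $D$ are mutually orthogonal. Let $v^\circ$ be $v^B$ under $P^\circ$. As $x\to0$, $v_0^\circ$ has a positive limit, while $v_B^\circ$ and $\langle D,L_B\rangle$ are $O(x)$. Since $A$ is independent of $L$, expanding $w_t$ gives
$$\langle D,A\rangle=-x\operatorname{Cov}(A,e^A)\,E(De^{\zeta'L_B})\int_0^1te^{-t}dt+O(x^2).$$
By definition $\langle L_B,X'v^\circ\rangle=0$, so
$$\chi:=(H^\circ v^\circ)_j=\langle D,X'v^\circ\rangle=v_0^\circ\langle D,A\rangle+O(x^2).$$
Because $\operatorname{Cov}(A,e^A)>0$, we can fix $x\in(0,1)$ with $\chi\neq0$. Choose $\kappa_0\ge\max(2,1/x)$ so that Assumption 1 holds. Below, $K$ depends only on $\kappa_0$.

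*Step 2: the sequence of laws.* Shrinkage could make the censoring Lasso select covariates outside $B$, possibly including $L_j$. We perturb the truth so as to cancel this effect.

By Lemma 1(b), the censoring information $H^{C\circ}$ of the whole covariate sequence is a bounded invertible operator on $\ell^2$. Given $\epsilon>0$, there is thus a finitely supported $u$ with
$$\|H^{C\circ}u-\operatorname{sign}(\eta^\circ)\|\le\epsilon.$$
Define $P_n$ from $P^\circ$ by setting
$$\eta=\eta^\circ+\lambda_nu,\qquad\beta=\epsilon\lambda_ne_j.$$
For large $n$ these laws satisfy part (a), with a fixed $s_0$. Both perturbations are local.

*Step 3: the selected set is $B$.* By Lemma 3(a), the exposure Lasso is zero w.h.p. By Lemma 3(a,b), $|\nabla F(0)|_\infty\le(\frac12+K\epsilon)\lambda_n$ w.h.p. The survival Lasso is therefore also zero when $\epsilon$ is small.

Let $F^C$ be the censoring loss. Lemmas 1(c) and 3(b) give, uniformly over coordinates,
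$$\nabla F^C(\eta^\circ)=\nabla F^C(\eta)-\lambda_nH^{C\circ}u+o_P(\lambda_n).$$
On the fixed set $B^+$, Lemma 3(c) gives $\nabla F^C(\eta)=O_P(n^{-1/2})=o_P(\lambda_n)$. Hence w.h.p.
$$\big\|\{\nabla F^C(\eta^\circ)+\lambda_n\operatorname{sign}(\eta^\circ)\}_{B^+}\big\|\le2\epsilon\lambda_n,\qquad\max_{l\notin B^+}|\nabla_lF^C(\eta^\circ)|\le(\tfrac12+2\epsilon)\lambda_n.$$

Among vectors supported on $B^+$, the penalty is linear near $\eta^\circ$ and the loss is locally strongly convex. The Lasso restricted to $B^+$ therefore has a solution within $K\epsilon\lambda_n$ of $\eta^\circ$, and its support is exactly $B^+$. Outside $B^+$, the gradient at this solution is at most $(\frac12+K\epsilon)\lambda_n$.

Fix $\epsilon$ with $K\epsilon<\frac12$. The restricted solution then solves the unrestricted problem, and it is unique by Lemma 4. The selected set thus equals $B$ w.h.p.

*Step 4: the bias.* Apply Lemma 5 with $v=v^B$ under $P_n$. The left side of (6) is $\hat\alpha_{PM}-(Hv)_j\beta_j$, and $(Hv)_j\to\chi$ by Lemma 1(c). Hence
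$$\sqrt n\,\hat\alpha_{PM}=\{\chi+o(1)\}\,\epsilon a\,\ell_n^{1/2}+O_P(1).$$
Both standard errors are of exact order $n^{-1/2}$ by Lemma 5, so the Wald statistic diverges. ∎

*Proof of Remark 3.* A consistent rule selects $B$ w.h.p. under $P^\circ$. The model is differentiable in quadratic mean in $\beta_j$, so the laws with $\beta=yn^{-1/2}e_j$ are contiguous to $P^\circ$ for fixed $y$. The rule therefore selects $B$ w.h.p. under them too. By Lemma 5, $\sqrt n\hat\alpha$ is asymptotically normal with mean $y\chi$ and a variance that does not depend on $y$. Now let $y\to\infty$. ∎

### A.6 Proofs of Theorem 3 and Corollary 2

Put $q_z=f_z^{1/2}$. By (4), $\nabla q_z$ and $\nabla^2q_z$ have $L^2(\mu)$ norms at most $K$. In particular,
$$d_H(f_z,f_{z_0})\le K\|z-z_0\|.\tag{7}$$

Let $h=z-z_0$, $g_1=h'\nabla q_{z_0}$ and $g_2=q_z-q_{z_0}-g_1$. Taylor's formula and Minkowski's inequality give $\int g_2^2\,d\mu\le K\|h\|^4$. We also have the identity
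$$f_z-f_{z_0}-h'\nabla f_{z_0}=g_2(q_z+q_{z_0})+g_1(q_z-q_{z_0}).$$

Divide by $(f_z+f_{z_0})^{1/2}$. The first term on the right is then at most $\sqrt2|g_2|$ in absolute value. Where $|g_1|\le|g_2|$, the second is at most $|g_2|$. Elsewhere $|q_z-q_{z_0}|\le2|g_1|$, so the second is at most
$$2g_1^2/q_{z_0}=\tfrac12(h'\nabla\log f_{z_0})^2q_{z_0}.$$
By (4), it follows that
$$\int\frac{(f_z-f_{z_0}-h'\nabla f_{z_0})^2}{f_z+f_{z_0}}\,d\mu\le K\|h\|^4.\tag{8}$$

Now condition on $G$, and take $z_0=E(Z\mid G)$. The conditional density of $Y$ is $\bar f=E(f_Z\mid G)$. Since $Z-z_0$ has conditional mean zero, the Cauchy–Schwarz inequality gives
$$(\bar f^{1/2}-f_{z_0}^{1/2})^2\le\frac{(\bar f-f_{z_0})^2}{\bar f+f_{z_0}}\le E\left[\frac{\{f_Z-f_{z_0}-(Z-z_0)'\nabla f_{z_0}\}^2}{f_Z+f_{z_0}}\,\Big|\,G\right].$$
Integrate and apply (8), and then use (7) to pass from $z_0$ to $\tilde Z$. This yields
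$$d_H(P_G,Q)\le K\big\{\|Z-E(Z\mid G)\|_4^2+\|E(Z\mid G)-\tilde Z\|_2\big\}.$$
Theorem 3 follows because $d_{TV}(P_G^n,Q^n)\le\sqrt n\,d_H(P_G,Q)$.

For Corollary 2, take $G=L_B$ and $\tilde Z=\Pi_BZ$. The selected part of $Z$ cancels from both differences, so
$$\|Z-E(Z\mid L_B)\|_4\le2\|\Theta_{-B}'L_{-B}\|_4\le K\rho,\qquad\|E(Z\mid L_B)-\Pi_BZ\|_2\le\nu\rho.$$
For the bound on $\phi$, expand $\phi(Z)$ to second order around $E(Z\mid L_B)$. The linear term has mean zero. Passing from $E(Z\mid L_B)$ to $\Pi_BZ$ then costs at most $K\nu\rho$. ∎

*Verification of (4).* In a Cox factor of the likelihood, the first two derivatives of the log density in its coordinate of $z$ are $\Delta-\mathcal E$ and $-\mathcal E$. Here $\mathcal E$ is the subject's cumulative hazard over the observed follow-up. Whatever the parameters, $\mathcal E$ is stochastically smaller than a unit exponential variable.

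In a logistic or normal factor, the derivatives are $A-\dot b$ and $-\ddot b$, which have uniformly bounded moments. Log densities add, so (4) holds for any fixed chain of such factors.

### A.7 Proof of Theorem 4

Condition on the selection sample, on an event of probability tending to one on which $\|\hat Z-Z\|_4=o(n^{-1/4})$. Put $z_g=E(Z\mid G=g)$. Comparing $Z$ with the centre of its cube $G$ gives
$$\|Z-z_G\|_4\le2(\|\hat Z-Z\|_4+\sigma_n)=o(n^{-1/4}).$$
Theorem 3 with $\tilde Z=z_G$ proves (a), because $f_{z_g}$ is the observed-data density of the stated trial. It therefore suffices to prove (b) under the law $Q$ of that trial.

*Risk-set proportions.* Let $p_g=Q(G=g)$ and $\pi_{kg}(t)=Q(A=k,U\ge t\mid G=g)$ for $k=0,1$. Define
$$m_g(t)=\frac{e^\alpha\pi_{1g}(t)}{\pi_{0g}(t)+e^\alpha\pi_{1g}(t)}=Q(A=1\mid U=t,\Delta=1,G=g).$$
Let $\hat m_g(t)$ be the same ratio computed from the numbers at risk.

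Counting cubes shows that, for fixed $x$,
$$Q(np_G\le x)\le P(|\hat Z|_\infty>x)+(2x/\sigma_n+2)^3x/n\le K/x^2+o(1).$$
Thus $np_G\to\infty$ in probability. Since $z_G$ is bounded in probability, $\min_k\pi_{kG}(\tau)$ is bounded away from zero in probability.

Given the data of subject 1, consider the number of other subjects in arm $k$ of its stratum who are at risk at $U_1$. This count is binomial with mean $(n-1)p_{G_1}\pi_{kG_1}(U_1)$, which diverges in probability. Chebyshev's inequality and bounded convergence give
$$E_Q\{\hat m_{G_1}(U_1)-m_{G_1}(U_1)\}^2\to0.\tag{9}$$

*Score and information.* Let $M_i$ now be the counting process martingales under $Q$. The stratified score at the true $\alpha$ is exactly $\sum_i\int(A_i-\hat m_{G_i})dM_i$. By the martingale isometry and (9), it differs from
$$\sum_i\int_0^\tau\{A_i-m_{G_i}(t)\}dM_i(t)$$
by a centred term with variance $o(n)$. The summands in the display are independent and centred, with bounded fourth moments. Their variance is $\tilde I_n=E_Q[\Delta\,m_G(U)\{1-m_G(U)\}]$. By (9), the observed information at $\alpha$ is $n\{\tilde I_n+o_P(1)\}$.

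Define $\mathcal I(z)=\min_g\int\Delta\{A-g(U)\}^2f_z\,d\mu$, where $g$ takes values in $[0,1]$. Then $\tilde I_n=E\mathcal I(z_G)$ and $I_n=E\mathcal I(Z)$. By (7), $\mathcal I$ is Lipschitz, so $\tilde I_n-I_n\to0$. Moreover, with $\pi_k$ computed under $f_z$,
$$\mathcal I(z)=\int_0^\tau\frac{\pi_0e^\alpha\pi_1}{\pi_0+e^\alpha\pi_1}\,e^{z_1}d\Lambda_0.$$
This is bounded below on bounded sets, so $I_n\ge c$.

*Conclusion.* Moving $\alpha$ by $x$ changes the observed information by a factor between $e^{-|x|}$ and $e^{|x|}$. The log partial likelihood is concave. It follows that $\hat\alpha_S-\alpha$ equals the score divided by $nI_n$, up to $o_P(n^{-1/2})$, and that the observed information at $\hat\alpha_S$ is $nI_n\{1+o_P(1)\}$. Lyapunov's central limit theorem gives (b). The stratified log-rank statistic is the standardized score at $\alpha=0$, so the same argument covers it. ∎
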